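# Two Bethe Solutions and the Spacing of Matching Polynomial Zeros on Tree-Like Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the determinant $\det(z-H)$ of a sparse symmetric $N\times N$ matrix, averaged over the signs of its off-diagonal entries. This average is the weighted matching polynomial. We take $z$ inside the spectral bands, where the Gaussian Belief Propagation (GBP) equations have a complex conjugate pair of solutions. The matrices are deterministic. We assume that they share a universal cover with all degrees at least three, and that their graphs are locally tree-like and have a uniform spectral gap. We prove that in windows of size $O(1/N)$ around all but a vanishing fraction of the points of a band, the averaged determinant is asymptotically the sum of the two GBP determinants, with conjugate coefficients of size $e^{o(N)}$. Consequently, almost all zeros in the interior of the bands are locally equally spaced. For locally tree-like $d$-regular expanders with fixed $d\ge3$, the empirical distribution of the unfolded gaps of the matching polynomial converges to the unit mass at $1$.

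---

Gaussian Belief Propagation estimates a determinant by treating the graph of the matrix as a tree. Chernyak and Chertkov [1] showed that the exact determinant equals this estimate times a finite loop series. Their fermion construction needs no positivity and can start from any GBP solution, stable or not. They asked what the series says about the accuracy of GBP for various classes of matrices.

For walk-summable matrices one real solution is accurate on graphs of large girth [3,4]. The GBP equations are also the resolvent equations of the universal covering tree [5,6]. When $z$ enters a spectral band of that tree, the relevant solution becomes complex, and its conjugate gives a determinant of the same modulus. The true determinant is real and changes sign on the scale $1/N$. The question is then which solutions contribute.

We answer it for the determinant averaged over the $\mathbb Z_2$ gauge field, that is, over edge signs. This average is the monomer-dimer partition function, or matching polynomial [2,7]. Its zeros are real [8], and they underlie the construction of Ramanujan graphs in [9]. Their macroscopic distribution is determined by the local structure of the graph [10,11]. That argument sees only walks shorter than the girth, so it cannot resolve scales much below $1/\log N$.

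To our knowledge, the spacing of individual zeros was known only for essentially one-dimensional or exactly solvable families. Examples are weighted paths [12] and the complete and complete bipartite graphs, which give Hermite and Laguerre polynomials. For lattice spin models with a convergent contour expansion, zeros can be located from a sum over competing phases [13]. No such expansion is available here. For the eigenvalues of *random* regular graphs, GOE statistics were proved recently [14,15], but those results do not control the averaged determinant of a given graph.

In this paper we show that on every locally tree-like expander sequence with a fixed universal cover of minimum degree at least three, the two conjugate solutions describe the averaged determinant at the scale of single zeros, at most points of the bands. The main step is an exact identity. Smoothing the polynomial in $z$ is the same as weakening the edges and adding a weak real random potential that does not move the phase of the GBP determinant to first order. The spectral gap is what makes this potential real.

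The idea of isolating a Gaussian component comes from random matrix theory [16]. Gaussian representations of the monomer-dimer model with an arbitrary diagonal appear in [17]. Hyperbolic contraction for tree recursions is used in [18,19].

The paper is organized as follows. Section I introduces the model and states the results. Section II contains the proof, in three Subsections. Section III gives a summary. Appendix A treats GBP away from the real axis, and Appendix B contains two auxiliary estimates.

## I. Introduction: The Averaged Determinant

Let $H$ be a real symmetric $N\times N$ matrix. Its graph $\mathcal G$ has an edge $\{a,b\}$, written $a\sim b$, when $a\ne b$ and $H_{ab}\neq0$. Put $w_{ab}=H_{ab}^2$ and $\partial_a=\partial/\partial y_a$, and define

$$
P_{\mathcal G}(y;w)=\exp\Big(-\sum_{\{a,b\}}w_{ab}\partial_a\partial_b\Big)\prod_a y_a
=\sum_{\text{matchings }\mathcal M}\ \prod_{\{a,b\}\in\mathcal M}(-w_{ab})\prod_{a\text{ uncovered}}y_a. \tag{1}
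$$

Let $H^\sigma$ be obtained by multiplying the entry on each edge by an independent uniform sign. Then [7]

$$
\mu(z):=\mathbb E\det(z-H^\sigma)=P_{\mathcal G}(y;w),\qquad y_a=z-H_{aa}. \tag{2}
$$

The polynomial satisfies

$$
P_{\mathcal G}=y_aP_{\mathcal G-a}-\sum_{b\sim a}w_{ab}P_{\mathcal G-a-b}. \tag{3}
$$

Induction on (3) gives the Heilmann–Lieb property [8]. If the weights are positive and all $\operatorname{Im}y_b>0$, then $P_{\mathcal G}\ne0$ and

$$
P_{\mathcal G}=(y_a-r_a)P_{\mathcal G-a},\qquad \operatorname{Im}r_a\le0, \tag{4}
$$

where $r_a$ does not depend on $y_a$. In particular, for real $y$ the polynomial $z\mapsto P_{\mathcal G}(y+z\mathbf 1;w)$ has only real zeros, so its modulus increases with $|\operatorname{Im}z|$.

The GBP equations for the messages $m_{ab}$ from $a$ to $b$, and the marginals $g_a$, are

$$
m_{ab}=\Big(y_a-\sum_{c\sim a,\ c\ne b}w_{ac}m_{ca}\Big)^{-1},\qquad
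g_a=\Big(y_a-\sum_{c\sim a}w_{ac}m_{ca}\Big)^{-1}. \tag{5}
$$

Set $\beta_{ab}=w_{ab}m_{ab}m_{ba}$ and $g_{ab}=m_{ab}m_{ba}/(1-\beta_{ab})$. Equations (5) imply

$$
g_a=\frac{m_{ab}}{1-\beta_{ab}},\qquad
g_ag_b-g_{ab}=w_{ab}g_a^2m_{ba}^2,\qquad
y_ag_a=1+\sum_{b\sim a}\frac{\beta_{ab}}{1-\beta_{ab}}. \tag{6}
$$

Solutions of (5) are stationary points in $m$ of the Bethe functional

$$
\mathcal F(m;y,w)=\sum_a\log\Big(y_a-\sum_{c\sim a}w_{ac}m_{ca}\Big)-\sum_{\{a,b\}}\log(1-w_{ab}m_{ab}m_{ba}).
$$

At a solution we have

$$
Z_{BP}=e^{\mathcal F},\qquad \partial\mathcal F/\partial y_a=g_a,\qquad \partial\mathcal F/\partial w_{ab}=-g_{ab}. \tag{7}
$$

Averaging the loop series of [1] over signs removes the terms with oriented cycles. What remains is a sum over edge sets $S$:

$$
\frac{\mu}{Z_{BP}}=\sum_S\ \prod_{\{a,b\}\in S}(-\beta_{ab})\prod_a(1-\deg_Sa). \tag{8}
$$

We consider sequences of matrices with $N\to\infty$ that satisfy three conditions.

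- **(H1) Common cover.** The universal covering tree of $\mathcal G$, with the weights $H_{aa}$ and $w_{ab}$, is isomorphic to that of a fixed finite matrix whose graph is connected and has all degrees at least $3$.
- **(H2) Few short cycles.** For each $\ell$, only $o(N)$ vertices have a ball of radius $\ell$ that contains a cycle.
- **(H3) Spectral gap.** There is a fixed $\lambda>0$ such that $\sum_{\{a,b\}}(h_a-h_b)^2\ge\lambda\sum_ah_a^2$ whenever $\sum_a h_a=0$.

Away from the real axis, (H1) and (H2) make one GBP solution accurate. The following standard fact is proved in Appendix A.

**Lemma 1.** *Fix $0<\eta<K$. Take any induced subgraph $\mathcal G'$ of $\mathcal G$, with weights $0<w_{ab}\le K$ and with $|y_a|\le K$, $\operatorname{Im}y_a\ge\eta$. Then (5) has exactly one solution on $\mathcal G'$ with all $\operatorname{Im}m_{ab}<0$. At this solution $\log|P_{\mathcal G'}|=\operatorname{Re}\mathcal F+o(N)$, uniformly in these choices.*

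For $y_a=z-H_{aa}$ with $\operatorname{Im}z>0$, this solution consists of Green functions of the covering tree and of its branches. Only finitely many distinct functions occur. The proportions of the vertex types are fixed by the cover, as one sees by counting the edges between two types in two ways. Hence

$$
f(z)=N^{-1}\log Z_{BP}(z)=\int\log(z-t)\,d\nu(t),\qquad f'=N^{-1}\sum_ag_a,
$$

does not depend on $N$. Here $\nu$ is the density of states of the cover.

The Green functions of a periodic Jacobi matrix on a tree, and those of its branches, are algebraic [20]. They therefore continue analytically across the real axis outside a finite set. Thus $\nu$ consists of a density $\rho(x)\,dx$ and finitely many atoms.

Let $\mathcal B$ be the set of real $x$ at which all these functions continue analytically, $\rho(x)>0$, and $x\ne H_{aa}$ for all $a$. This open set is the union of the bands with finitely many points removed. With $u=\operatorname{Re}f$ and $\kappa=\pi\rho$, we have $f'=u'-i\kappa$ on $\mathcal B$.

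For $x\in\mathcal B$, equations (5) give

$$
\operatorname{Im}m_{ab}=|m_{ab}|^2\sum_{c\sim a,\ c\ne b}w_{ac}\operatorname{Im}m_{ca}. \tag{9}
$$

Some message is non-real, since $\rho(x)>0$. In a finite connected graph with degrees at least $3$, non-backtracking walks join any two oriented edges. Therefore all $m_{ab}$ and all $g_a$ have strictly negative imaginary parts on $\mathcal B$.

The conjugate messages solve (5) as well. The two GBP determinants, continued to a neighborhood of $\mathcal B$, are

$$
Z_+(z)=e^{Nf(z)},\qquad Z_-(z)=\overline{Z_+(\bar z)}.
$$

**Theorem 1 (two solutions).** *Assume (H1)–(H3). Fix a compact interval $J\subset\mathcal B$ and numbers $R,\varepsilon>0$. For all large $N$ there is a set $X\subset J$, with $J\setminus X$ of Lebesgue measure at most $\varepsilon$, that has the following property. For each $x\in X$ there is $\omega\in\mathbb C$ with $e^{-\varepsilon N}\le|\omega|\le e^{\varepsilon N}$ such that*

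$$
\big|\mu(z)-\omega Z_+(z)-\bar\omega Z_-(z)\big|\le\varepsilon\,|\omega Z_+(x)|\qquad\text{for all complex }|z-x|\le R/N. \tag{10}
$$

**Theorem 2 (equal spacing).** *Assume (H1)–(H3), and let $x_1\le\dots\le x_N$ be the zeros of $\mu$. For every compact interval $J\subset\mathcal B$ and every $\varepsilon>0$,*

$$
\#\big\{j<N:\ x_j\in J,\ \ |N\rho(x_j)(x_{j+1}-x_j)-1|>\varepsilon\big\}=o(N).
$$

*If $\nu$ has no atoms, the restriction $x_j\in J$ can be dropped.*

For adjacency matrices of $d$-regular graphs with fixed $d\ge3$, condition (H1) holds automatically. There are no atoms, and

$$
\rho(x)=\frac{d\sqrt{4(d-1)-x^2}}{2\pi(d^2-x^2)}.
$$

Theorem 2 then determines all but $o(N)$ gaps of the matching polynomial for every locally tree-like $d$-regular expander sequence, bipartite or not. This includes the explicit Ramanujan graphs of [21].

We record two consequences of Lemma 1. Since $|\mu(x+it)|$ increases with $|t|$ and $u$ is continuous up to $J$,

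$$
\log|\mu(x+it)|\le Nu(x+i|t|)+o(N)\qquad\text{uniformly for }x\in J,\ |t|\le1. \tag{11}
$$

The zeros are uniformly bounded, and their empirical measure converges to $\nu$. The function $t\mapsto\int_J\log|x-t|\,dx$ is continuous, so $N^{-1}\int_J\log|\mu|\to\int_Ju$. Together with (11), this gives

$$
N^{-1}\log|\mu|\to u\quad\text{in }L^1(J). \tag{12}
$$

## II. Gaussian Transformation, Belief Propagation and the Two-Term Formula

Subsection A rewrites the smoothed polynomial as an average over real potentials. Subsection B bounds this average using GBP. Subsection C deduces that $\mu$ oscillates with only two frequencies.

Throughout, $C$ denotes positive constants that depend only on the cover, on $\lambda$ and on $J$. In Subsections A and B we fix $x\in J$ and put $y_a=x-H_{aa}$, and $m,g$ denote the solution with negative imaginary parts. All estimates are uniform in $x\in J$.

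### A. Gaussian Transformation

Each $y_a$ enters $P_{\mathcal G}$ at most linearly, so $\partial_a^2P_{\mathcal G}=0$. The average of $P_{\mathcal G}$ over a Gaussian potential therefore does not depend on the diagonal of the covariance. By (1), covariance entries on the edges can be traded for changes in $w$. We use these two freedoms to make the potential orthogonal to the vector

$$
s_a=-\operatorname{Im}g_a>0,\qquad \sum_as_a=N\kappa.
$$

**Lemma 2.** *There are numbers $0<k_{ab}\le C$ on the edges and a real positive semidefinite matrix $M$ such that*

$$
\|M\|\le C,\qquad Ms=0,\qquad M_{ab}=N^{-1}-k_{ab}\mathbf 1_{a\sim b}\quad(a\neq b).
$$

*If $\varphi\sim\mathcal N(0,\theta M)$ and $\zeta\sim\mathcal N(0,\theta/N)$, then*

$$
\mathbb E\,\mu(x+\zeta)=\mathbb E\,P_{\mathcal G}(y+\varphi;\,w-\theta k). \tag{13}
$$

*Proof.* Write a vector as $t_a=s_ah_a$. Put $\langle h\rangle=\sum_as_ah_a/(N\kappa)$ and $\Lambda=\kappa\max_as_a/\lambda$. Define

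$$
t\cdot Mt=\Lambda\sum_{\{a,b\}}(h_a-h_b)^2-\kappa\sum_as_a\big(h_a-\langle h\rangle\big)^2.
$$

The last sum can only increase if $\langle h\rangle$ is replaced by the unweighted mean. Hence (H3) gives $M\succeq0$. The form vanishes at $t=s$, so $Ms=0$.

The second term equals $-\kappa\sum_at_a^2/s_a+N^{-1}(\sum_at_a)^2$. This gives the norm bound and the stated entries, with $k_{ab}=\Lambda/(s_as_b)$.

On multi-affine polynomials, averaging over $\varphi$ acts as

$$
\exp\Big(\frac\theta2\sum_{a,b}M_{ab}\partial_a\partial_b\Big)
=\exp\Big(\frac{\theta}{2N}\Big(\sum_a\partial_a\Big)^2\Big)\exp\Big(-\theta\sum_{\{a,b\}}k_{ab}\partial_a\partial_b\Big).
$$

By (1), the second factor changes $w-\theta k$ back to $w$. The first factor is the average over the common shift $\zeta$. ∎

The left side of (13) involves exponentially large cancellations. On the right side we will take absolute values, at a cost of only $O(\theta^{3/2}N)+o(N)$ in the exponent.

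### B. Belief-Propagation Estimates

#### 1. Linear response

The linearization of (5) in the messages is

$$
(L\delta)_{ab}=m_{ab}^2\sum_{c\sim a,\ c\ne b}w_{ac}\delta_{ca}.
$$

When $1-L$ is invertible, the solution depends analytically on $(y,w)$ near the given point. We then define $\chi_{ab}=-\partial g_a/\partial y_b$, which is symmetric by (7).

**Lemma 3.** *The operators $(1-L)^{-1}$ and $\chi$ have norm at most $C$ on $\ell^2$ and on $\ell^3$. Moreover,*

$$
\sum_a|\chi_{aa}-g_a^2|+\sum_{\{a,b\}}|\chi_{ab}-g_ag_b+g_{ab}|=o(N). \tag{14}
$$

*Proof.* Put $I_{ca}=w_{ac}|\operatorname{Im}m_{ca}|$, $I_a=\sum_{c\sim a}I_{ca}$ and $\Phi_{ab}=m_{ab}^2/|m_{ab}|^2$. By (9), in the variables $\xi_{ab}=\delta_{ab}/|\operatorname{Im}m_{ab}|$ the operator $L$ becomes

$$
(T\xi)_{ab}=\Phi_{ab}\sum_{c\sim a,\ c\ne b}\frac{I_{ca}}{I_a-I_{ba}}\,\xi_{ca}.
$$

This is a stochastic matrix followed by multiplication by phases. Consider the weights

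$$
\pi_{ab}=|g_a|^2I_{ba}(I_a-I_{ba})=\frac{w_{ab}\operatorname{Im}m_{ab}\operatorname{Im}m_{ba}}{|1-\beta_{ab}|^2}=\pi_{ba}.
$$

They lie in $[1/C,C]$. They are stationary for the stochastic matrix, because $\sum_{b\ne c}|g_a|^2I_{ba}I_{ca}=\pi_{ac}$. Thus $T$ has norm at most $1$ on $\ell^2(\pi)$ and on $\ell^\infty$, and

$$
2\operatorname{Re}\langle\xi,(1-T)\xi\rangle_\pi=\sum_a|g_a|^2\sum_{\substack{b,c\sim a\\ b\ne c}}I_{ba}I_{ca}\,|\xi_{ab}-\Phi_{ab}\xi_{ca}|^2. \tag{15}
$$

We claim that (15) is at least $\|\xi\|_\pi^2/C$. Let $e_a$ be the largest of the differences $|\xi_{ab}-\Phi_{ab}\xi_{ca}|$ at $a$. Any two neighbors $c,c'$ of $a$ can be compared through a third one. This gives

$$
|\xi_{ca}-\xi_{c'a}|\le2e_a,\qquad |\xi_{ab}-\Phi_{ab}\xi_{ba}|\le3e_a.
$$

Applying the second inequality at both ends of an edge yields

$$
|1-\Phi_{ab}\Phi_{ba}|\,|\xi_{ba}|\le3(e_a+e_b).
$$

The number $y_ag_a$ is not real, since $y_a\ne0$. By (6), each $a$ therefore has a neighbor $b$ with $|\operatorname{Im}\beta_{ab}|\ge1/C$. For this neighbor, $\Phi_{ab}\Phi_{ba}=\beta_{ab}^2/|\beta_{ab}|^2$ is bounded away from $1$. It follows that $|\xi_{ca}|\le C(e_a+e_b)$ for all $c\sim a$. Summing squares proves the claim.

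The claim and $\|T\|\le1$ show that $(1+T)/2$ has norm at most $1-1/C$ on $\ell^2(\pi)$. Riesz–Thorin interpolation with $\ell^\infty$ gives such a bound on $\ell^3(\pi)$ too. Hence

$$
(1-L)^{-1}=\frac12\sum_{j\ge0}\Big(\frac{1+L}2\Big)^j \tag{16}
$$

converges geometrically in both norms. The bounds on $\chi$ follow from

$$
(\chi\varphi)_a=g_a^2\Big(\varphi_a-\sum_{c\sim a}w_{ac}\delta_{ca}\Big),\qquad \big((1-L)\delta\big)_{ab}=-m_{ab}^2\varphi_a.
$$

Now truncate (16) at $j=n$. The result is a polynomial in $L$ with constant term $1-2^{-n-1}$, and its entries are sums over non-backtracking walks. Suppose the ball of radius $n+2$ about $a$ is a tree. Then no such walk leads from $a$ back to $a$, and the only one from a neighbor $b$ to $a$ is the edge itself.

Up to errors exponentially small in $n$, we get $\chi_{aa}=g_a^2$ and $\chi_{ab}=w_{ab}g_a^2m_{ba}^2$. Now (6) and (H2) give (14). ∎

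#### 2. An upper bound valid for every real potential

A weak potential can still create resonances at a few vertices. We cut those vertices out and replace them by absorbing boundary conditions. Let $\Psi(t)=|t|^3/(1+|t|)$.

**Lemma 4.** *There is $\theta_0>0$ such that, uniformly in $0\le\theta\le\theta_0$ and $\varphi\in\mathbb R^N$,*

$$
\begin{aligned}
\log|P_{\mathcal G}(y+\varphi;w-\theta k)|\le{}&Nu(x)+\operatorname{Re}\Big[g\cdot\varphi+\theta\sum_{\{a,b\}}k_{ab}g_{ab}-\frac12\varphi\cdot\chi\varphi\Big]\\
&+C\sum_a\Psi(\varphi_a)+C\theta^{3/2}N+o(N).
\end{aligned} \tag{17}
$$

*Proof.* Let $\delta_0>0$ be a small constant, to be fixed in Step 1. Take $0<\eta\le\delta_0$, and take $\theta_0$ so small that $\theta k_{ab}\le\min(\delta_0,w_{ab}/2)$. Put

$$
\psi_a=\varphi_a\mathbf 1_{|\varphi_a|\le\delta_0},\qquad w'=w-\theta k,\qquad \mathcal E=\sum_a\Psi(\varphi_a)+\theta^{3/2}N+\eta N.
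$$

Let $v=(\psi+i\eta\mathbf 1,\,-\theta k)$, regarded as a perturbation of $(y,w)$. Then $\|v\|_3^3\le C\mathcal E$.

*Step 1: truncated equations.* The perturbed GBP equations for $m+\delta$ have the form

$$
\delta=L\delta+L_1v+\mathcal R(\delta,v).
$$

Here $L_1$ is bounded and linear. Each coordinate of $\mathcal R$ is an analytic function of boundedly many variables and vanishes to second order at zero.

Let $\tilde\delta$ be obtained by projecting each coordinate of $\delta$ onto the closed disc of radius $\delta_0$. Consider

$$
\delta=(1-L)^{-1}\big(L_1v+\mathcal R(\tilde\delta,v)\big). \tag{18}
$$

By Lemma 3, the right side is $C\delta_0$-Lipschitz on $\ell^3$. Fix $\delta_0$ so that this constant is at most $1/2$, the messages $m+\tilde\delta$ have imaginary parts at most $-1/C$, and the arguments of the logarithms in $\mathcal F$ stay away from zero. Then (18) has a solution with $\|\delta\|_3\le C\|v\|_3$.

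Let $\delta^{(1)}=(1-L)^{-1}L_1v$ be the linear response. The coordinates of $\tilde\delta$ and $v$ are bounded, so

$$
\|\tilde\delta-\delta^{(1)}\|_2^2\le2\|\tilde\delta-\delta\|_2^2+C\|\mathcal R(\tilde\delta,v)\|_2^2\le C\big(\|\delta\|_3^3+\|v\|_3^3\big)\le C\mathcal E. \tag{19}
$$

*Step 2: removing resonant vertices.* Let $D$ consist of the vertices with $|\varphi_a|>\delta_0$ and of both endpoints of each oriented edge with $|\delta_{ab}|>\delta_0$. Then $|D|\le C\mathcal E$. On $\mathcal G'=\mathcal G-D$ define

$$
y'_a=y_a+\varphi_a+i\eta-\sum_{c\in D,\ c\sim a}w'_{ac}(m_{ca}+\delta_{ca}).
$$

No truncation occurs at a vertex outside $D$. Hence $m+\delta$ solves the GBP equations for $(\mathcal G',y',w')$ exactly. Also $\operatorname{Im}y'_a\ge\eta$ and $|y'_a|\le C$, so it is the solution of Lemma 1.

We claim that

$$
|P_{\mathcal G}(y+\varphi;w')|\le C^{|D|}\prod_{c\in D}(1+|\varphi_c|)\cdot|P_{\mathcal G'}(y';w')|. \tag{20}
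$$

First replace $y+\varphi$ by $Y=y+\varphi+i\eta\mathbf 1$, which can only increase the left side. Next expand (1) according to the matched edges that meet $D$. There are at most $C^{|D|}$ terms. Each has a coefficient bounded by $C^{|D|}\prod_{c\in D}(1+|\varphi_c|)$. The coefficient multiplies a derivative of $P_{\mathcal G'}(Y;w')$ in some of the variables adjacent to $D$.

For a vertex $a\notin D$ adjacent to $D$, we have $\operatorname{Im}y'_a\ge1/C$ and $|y'_a-Y_a|\le C$. Therefore

$$
\max(1,|Y_a-r|)\le C|y'_a-r|\qquad\text{whenever }\operatorname{Im}r\le0.
$$

By (4), both differentiation in this variable and evaluation at $Y_a$ can be replaced by evaluation at $y'_a$, at the cost of a factor $C$. Derivatives of $P$ are polynomials $P$ of induced subgraphs, so we may do this for one boundary vertex after another. This proves (20).

*Step 3: expanding the Bethe functional.* The Bethe functional of $\mathcal G'$ differs from $\mathcal F(m+\tilde\delta;(y,w)+v)$ by $O(|D|)$ bounded terms. Lemma 1 and (20) give, for fixed $\eta$,

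$$
\log|P_{\mathcal G}(y+\varphi;w')|\le\operatorname{Re}\mathcal F\big(m+\tilde\delta;(y,w)+v\big)+C\mathcal E+o(N).
$$

Expand $\mathcal F$ to second order in $(\tilde\delta,v)$. The remainder is $O(\mathcal E)$. The term linear in $\tilde\delta$ vanishes, and the term linear in $v$ is given by (7).

Differentiating the stationarity condition in $v$ shows that the quadratic term, as a function of the messages, is stationary at $\delta^{(1)}$. By (19), we may replace $\tilde\delta$ by $\delta^{(1)}$ in it with error $O(\mathcal E)$.

The quadratic term is then the second-order Taylor term of $\log Z_{BP}$ in $v$, a form bounded on $\ell^2$. Its part quadratic in $\psi$ is $-\frac12\psi\cdot\chi\psi$. The other parts are at most

$$
C\big(\theta\sqrt N\,\|\psi\|_2+\theta^2N+\eta N\big)\le C\mathcal E,
$$

by the Hölder and Young inequalities.

Finally we replace $\psi$ by $\varphi$. The nonzero coordinates of $\varphi-\psi$ exceed $\delta_0$ in modulus. By Lemma 3, the resulting error is at most

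$$
C\big(\|\varphi-\psi\|_1+\|\varphi-\psi\|_2^2+\|\varphi-\psi\|_{3/2}\|\psi\|_3\big)\le C\mathcal E.
$$

Letting $N\to\infty$ and then $\eta\to0$ proves (17). ∎

#### 3. The smoothed determinant

**Proposition 5.** *Uniformly for $x\in J$ and sufficiently small $\theta>0$, with $\zeta\sim\mathcal N(0,\theta/N)$,*

$$
\frac1N\log|\mathbb E\,\mu(x+\zeta)|\le u(x)+\frac\theta2\big(u'(x)^2-\kappa(x)^2\big)+C\theta^{3/2}+o(1). \tag{21}
$$

*Proof.* Insert (17) into (13) and apply the Gaussian estimate (B1). Since $M\operatorname{Im}g=0$,

$$
\operatorname{Re}g\cdot M\operatorname{Re}g=g\cdot Mg.
$$

Thus $\log|\mathbb E\mu(x+\zeta)|$ is at most

$$
Nu+\theta\operatorname{Re}\Big[\sum_{\{a,b\}}k_{ab}g_{ab}+\frac12\sum_{a,b}M_{ab}(g_ag_b-\chi_{ab})\Big]+C\theta^{3/2}N+o(N).
$$

Split $M$ into $N^{-1}\mathbf 1\mathbf 1^T$, a bounded diagonal matrix, and the edge entries $-k_{ab}$.

By (14), the diagonal matrix contributes $o(N)$, and the edge entries cancel the first sum in the bracket up to $o(N)$. The rank-one part contributes $\frac12Nf'(x)^2+O(1)$ to the bracket, because $\chi$ is bounded. Since $\operatorname{Re}f'^2=u'^2-\kappa^2$, we obtain (21). ∎

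### C. Two-Term Formula and the Zeros

*Proof of Theorem 1.* We use the preceding estimates on a slightly larger compact interval in $\mathcal B$. Fix a point of $J$ and translate it to $0$. Write $u_0,u_1,\kappa_0$ for $u(0),u'(0),\kappa(0)$, and define

$$
F(z)=\mu(z)\exp\big(-N[u_0+u_1z+\tfrac12\Gamma z^2]\big),\qquad \hat F(\tau)=\int F(x)e^{iN\tau x}dx.
$$

For a sufficiently large constant $\Gamma$, all real $x$ and all small $|t|$, we have

$$
|F(x+it)|\le\exp\big(N[-x^2+\kappa_0|t|+Ct^2+o(1)]\big). \tag{22}
$$

Near $0$ this follows from (11) and Taylor's formula. Elsewhere it follows from $|\mu(z)|\le(|z|+C)^N$.

Fix a small $\alpha>0$. We show that $\hat F$ is exponentially small outside the two intervals $|\tau\mp\kappa_0|<\alpha$.

*High frequencies.* Shift the contour to $\operatorname{Im}z=t\operatorname{sign}\tau$, with $t>0$. By (22),

$$
|\hat F(\tau)|\le\exp\big(N[-(|\tau|-\kappa_0)t+Ct^2+o(1)]\big). \tag{23}
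$$

*Low frequencies.* Let $F_\theta(x)=\mathbb EF(x+\zeta)$, with $\zeta\sim\mathcal N(0,\theta/N)$. Complete the square in the integration variable $t$:

$$
q(t):=u_1t+\frac\Gamma2t^2+\frac{(t-x)^2}{2\theta}=q(x')+\frac{(t-x')^2}{2\theta'},
$$

where

$$
\theta'=\frac\theta{1+\Gamma\theta},\qquad x'=\frac{x-\theta u_1}{1+\Gamma\theta},\qquad q(x')=u_1x'+\frac\Gamma2x'^2+\frac\theta2(u_1+\Gamma x')^2.
$$

Suppose $|x|\le\kappa_0\sqrt\theta$, so that $x'=O(\sqrt\theta)$. Apply Proposition 5 at $(x',\theta')$, and use $u(x')\le u_0+u_1x'+\Gamma x'^2/2$. This gives

$$
\frac1N\log|F_\theta(x)|\le-\frac\theta2\kappa_0^2+C\theta^{3/2}+o(1).
$$

For the remaining $x$, (22) gives $|F_\theta(x)|\le\exp(-Nx^2/(1+2\theta)+o(N))$. So the displayed bound also holds with $\|F_\theta\|_{L^1}$ in place of $|F_\theta(x)|$. Since $\hat F_\theta(\tau)=e^{-N\theta\tau^2/2}\hat F(\tau)$,

$$
|\hat F(\tau)|\le\exp\Big(N\Big[-\frac\theta2(\kappa_0^2-\tau^2)+C\theta^{3/2}+o(1)\Big]\Big). \tag{24}
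$$

Choose $t$ in (23) and $\theta$ in (24) small in terms of $\alpha$. We obtain $c_\alpha>0$, uniform over $J$, such that for large $N$

$$
|\hat F(\tau)|\le e^{-c_\alpha N(1+|\tau|)}\qquad\text{whenever }\big||\tau|-\kappa_0\big|\ge\alpha.
$$

*The amplitude.* Define

$$
A(z)=\frac N{2\pi}\int_{-\alpha}^{\alpha}\hat F(\kappa_0+\tau)e^{-iN\tau z}d\tau.
$$

By (22), $|A(z)|\le\exp(\alpha N|\operatorname{Im}z|+o(N))$. The function $F$ is real on the real axis. Fourier inversion therefore gives, for $|\operatorname{Im}z|\le R/N$,

$$
F(z)=A(z)e^{-iN\kappa_0z}+\overline{A(\bar z)}\,e^{iN\kappa_0z}+O(e^{-c_\alpha N/2}). \tag{25}
$$

Fix $0<r\le\alpha$. By (12), $|F(x)|\ge e^{-Cr^2N}$ on $[-r,r]$ outside a set of measure $o(1)$. Take $r$ so small that $Cr^2<c_\alpha/4$. At those points (25) implies $|A(x)|\ge\frac13e^{-Cr^2N}$, so the error in (25) is exponentially smaller than $|A(x)|$.

These bounds on $A$ allow us to apply Lemma B with $Q=C\alpha rN$, $h=R/N$ and $t=\sqrt\alpha N$. Outside a further subset of $[-r,r]$ of measure at most $Cr(\alpha R+\sqrt\alpha)$, we get $|A'/A|\le C\sqrt\alpha N$ on the disc $|z-x|\le R/N$. For small $\alpha$, it follows that

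$$
A(z)=A(x)\big(1+O(R\sqrt\alpha)\big)
$$

on this disc.

Define $\omega$ by

$$
\omega Z_+(x)=A(x)\exp\big(N[u_0+(u_1-i\kappa_0)x+\tfrac12\Gamma x^2]\big).
$$

The expression in square brackets has derivative $f'(x)+O(r)$, and its real part is $u(x)+O(r^2)$. Hence (25) becomes (10), with relative error at most $Ce^{CR}\sqrt\alpha+o(1)$. Also $|\log|\omega||\le Cr^2N+o(N)$.

Cover $J$ by $O(1/r)$ such intervals. The total exceptional measure is at most $C(\alpha R+\sqrt\alpha)+o(1)$. Taking $\alpha$ small completes the proof. ∎

*Proof of Theorem 2.* Fix $0<\varepsilon'<\varepsilon$, and choose $R$ with $R\rho\ge3$ on $J$. Apply Theorem 1 with a tolerance $\varepsilon''\le\varepsilon'$. For $x\in X$, the function

$$
t\mapsto\frac{\mu(x+t/N)}{|\omega Z_+(x)|}
$$

is within $\varepsilon''+o(1)$ of $2e^{u'(x)t}\cos(\pi\rho(x)t-\vartheta)$ on the disc $|t|\le R$, for some real $\vartheta$.

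Take $\varepsilon''$ small. By Rouché's theorem, away from the boundary of the disc there is exactly one zero near each zero of the cosine, and there are no others. So $x$ lies in an interval $[x_j,x_{j+1}]$ with

$$
|N\rho(x_j)(x_{j+1}-x_j)-1|\le\varepsilon'.
$$

These intervals cover $X$, and each has $\nu$-measure at most $(1+2\varepsilon')/N$. There are therefore at least $N(\nu(J)-C\varepsilon')$ of them. The total number of zeros in $J$ is $N\nu(J)+o(N)$. Letting $\varepsilon'\to0$ proves the first statement.

If $\nu$ has no atoms, finitely many compact intervals in $\mathcal B$ carry all but an arbitrarily small part of its mass. This proves the second statement. ∎

## III. Summary and Conclusions

Under (H1)–(H3), we have determined the form of the sign-averaged determinant inside the bands at the scale of individual zeros. The result has three main features.

- **The loop series regenerates the conjugate solution.** Near most points of a band, the series (8) built on $Z_+$ sums to $\omega+\bar\omega Z_-/Z_+$, up to a small multiple of $|\omega|$. The two terms have equal modulus on the real axis, and no third frequency appears.
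- **GBP predicts individual gaps.** The spacing $1/(N\rho)$ is computed from a fixed finite system of equations and is correct for almost all zeros in the interior of the bands.
- **Expansion enters only once.** It makes the covariance in Lemma 2 positive semidefinite. Some global condition is necessary, since two disjoint copies of a graph satisfy (H1) and (H2) but have every zero doubled.

Exceptional zeros cannot be excluded under our assumptions. Subdivide one edge of a $5$-regular expander. Attach to the new vertex, by one edge each, three copies of a fixed connected graph $\mathcal K$ that has one vertex of degree $4$ and all others of degree $5$. The result is $5$-regular, and (H1)–(H3) are preserved. By (3), however, $\mu_{\mathcal K}^2$ divides $\mu$.

We have not determined $\omega$ beyond the bound $e^{o(N)}$. It remains open whether logarithmic girth gives equal spacing for every zero in the interior of a band, and whether (H2) can be replaced by convergence to a graph with loops.

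## References

1. V. Y. Chernyak and M. Chertkov, *Fermions and loops on graphs. I. Loop calculus for determinant*, arXiv:0809.3479.
2. V. Y. Chernyak and M. Chertkov, *Fermions and loops on graphs. II*, J. Stat. Mech. (2008) P12012.
3. D. M. Malioutov, J. K. Johnson and A. S. Willsky, J. Mach. Learn. Res. **7**, 2031 (2006).
4. J. K. Johnson, V. Y. Chernyak and M. Chertkov, *Orbit-product representation and correction of Gaussian belief propagation*, arXiv:0904.3769.
5. J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig and B. Simon, *A useful formula for periodic Jacobi matrices on trees*, Proc. Natl. Acad. Sci. USA **121** (2024).
6. Y. Watanabe, *Gaussian belief propagation and periodic Jacobi matrices on trees*, arXiv:2611.29381.
7. C. D. Godsil and I. Gutman, *On the matching polynomial of a graph*, in Algebraic Methods in Graph Theory (North-Holland, 1981).
8. O. J. Heilmann and E. H. Lieb, Commun. Math. Phys. **25**, 190 (1972).
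9. A. W. Marcus, D. A. Spielman and N. Srivastava, Ann. Math. **182**, 307 (2015).
10. C. D. Godsil, J. Graph Theory **5**, 285 (1981).
11. M. Abért, P. Csikvári, P. Frenkel and G. Kun, Trans. Amer. Math. Soc. **368**, 4197 (2016).
12. A. Avila, Y. Last and B. Simon, Anal. PDE **3**, 81 (2010).
13. M. Biskup, C. Borgs, J. T. Chayes, L. J. Kleinwaks and R. Kotecký, Commun. Math. Phys. **251**, 79 (2004).
14. OpenAI, *GOE bulk universality for fixed-degree random regular graphs*, preprint (2026).
15. Y. He, J. Huang and X. Wang, *Bulk universality of random regular graphs*, arXiv:2610.08127.
16. K. Johansson, Commun. Math. Phys. **215**, 683 (2001).
17. D. Alberici, P. Contucci and E. Mingione, J. Stat. Phys. **160**, 1721 (2015).
18. R. Froese, D. Hasler and W. Spitzer, Commun. Math. Phys. **269**, 239 (2007).
19. M. Keller, D. Lenz and S. Warzel, J. Anal. Math. **118**, 363 (2012).
20. N. Avni, J. Breuer and B. Simon, *Periodic Jacobi matrices on trees*, Adv. Math. **370**, 107241 (2020).
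21. A. Lubotzky, R. Phillips and P. Sarnak, Combinatorica **8**, 261 (1988).
22. E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed. (Oxford, 1986), §3.9, Lemma α.
23. L. H. Loomis, Bull. Amer. Math. Soc. **52**, 1082 (1946).

## Appendix A: Belief Propagation Away from the Real Axis

We prove Lemma 1. In this Appendix constants may also depend on $\eta$ and $K$.

For two points of the same open half-plane, put

$$
d(m,m')=\frac{|m-m'|^2}{\operatorname{Im}m\,\operatorname{Im}m'}.
$$

This quantity is invariant under $m\mapsto1/m$. Consider the update $(m_c)\mapsto(y-\sum_cw_cm_c)^{-1}$ with $\operatorname{Im}y\ge\eta$. Inputs in the lower half-plane of modulus at most $1/\eta$ are mapped into a fixed compact subset of that region.

For two such inputs, put $S=\sum_cw_c|\operatorname{Im}m_c|$ and define $S'$ likewise. By Cauchy–Schwarz, the value of $d$ between the outputs is at most

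$$
\frac{SS'}{(\eta+S)(\eta+S')}\,\max_cd(m_c,m'_c).
$$

The prefactor is bounded away from $1$. Thus the GBP iteration converges geometrically, its limit is the unique solution in the lower half-plane, and this solution is analytic in $y$.

By (3), the ratio $P_{\mathcal G'-a}/P_{\mathcal G'}$ obeys the same update, unfolded along self-avoiding paths [10]. If the ball of radius $\ell+1$ about $a$ is a tree, the two recursions agree to depth $\ell$. The ratio then differs from $g_a$ by an amount exponentially small in $\ell$. Both are always bounded by $1/\eta$, so (H2) gives

$$
\sum_a\Big|\frac{P_{\mathcal G'-a}}{P_{\mathcal G'}}-g_a\Big|=o(N). \tag{A1}
$$

Now replace $y$ by $y+it\mathbf 1$ with $t\ge0$. By (7), the $t$-derivative of $\log P_{\mathcal G'}-\mathcal F$ is bounded by the left side of (A1). This is $o(N)$ uniformly on bounded ranges of $t$. For large $t$ it is $O(Nt^{-3})$, because both terms equal $(y_a+it)^{-1}+O(t^{-3})$.

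Since $P_{\mathcal G'}/Z_{BP}\to1$ as $t\to\infty$, integration over $t$ proves the lemma. ∎

## Appendix B: Two Auxiliary Estimates

**A Gaussian integral.** Let $\varphi\sim\mathcal N(0,\theta M)$ with $\|M\|\le C$. Let $h$ be a real vector with $\|h\|_2^2\le CN$, and let $S$ be a real symmetric matrix with $\|S\|\le C$. For small $\theta$,

$$
\log\mathbb E\exp\Big(h\cdot\varphi-\frac12\varphi\cdot S\varphi+C\sum_a\Psi(\varphi_a)\Big)\le\frac\theta2\big(h\cdot Mh-\operatorname{tr}SM\big)+O(\theta^{3/2}N). \tag{B1}
$$

To prove this, apply Hölder's inequality with $q=\theta^{-1/2}$ and $p=(1-\sqrt\theta)^{-1}$. Put $B=1+p\theta M^{1/2}SM^{1/2}$. The first factor contributes

$$
\frac1p\log\mathbb E\,e^{p(h\cdot\varphi-\varphi\cdot S\varphi/2)}=\frac{p\theta}2\,h\cdot M^{1/2}B^{-1}M^{1/2}h-\frac1{2p}\log\det B.
$$

Expanding in $\theta$ gives the right side of (B1).

For the second factor, note that $\Psi$ is convex and that $\Psi(t)\le\min(t^2,|t|^3)$. By Jensen's inequality, adding an independent centered Gaussian vector to $\varphi$ can only increase $\mathbb E\exp(qC\sum_a\Psi(\varphi_a))$. We may therefore replace the coordinates of $\varphi$ by independent copies of $W\sim\mathcal N(0,\theta\|M\|)$. The contribution is then at most

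$$
\frac Nq\big(\mathbb E\,e^{qC\Psi(W)}-1\big)\le CN\,\mathbb E\big[|W|^3e^{qCW^2}\big]=O(\theta^{3/2}N).
$$

This proves (B1).

**Lemma B.** *Let $A\not\equiv0$ be entire, and suppose that*

$$
\max_{|z|\le13r}|A(z)|\le e^Q\max_{x\in[-r,r]}|A(x)|,\qquad Q>1.
$$

*Let $0<h\le r$ and $t>0$. For all $x\in[-r,r]$ outside a set of measure at most $CQ(h+1/t)$,*

$$
|A'(z)/A(z)|\le t+CQ/r\qquad\text{whenever }|z-x|\le h.
$$

*Here $C$ is an absolute constant.*

*Proof.* Let $x_*$ maximize $|A|$ on $[-r,r]$, and let $z_1,\dots,z_n$ be the zeros within distance $6r$ of $x_*$. Jensen's formula on the disc of radius $12r$ gives $n\le Q/\log2$. Landau's lemma [22] gives

$$
\Big|\frac{A'(z)}{A(z)}-\sum_j\frac1{z-z_j}\Big|\le\frac{CQ}r\qquad\text{for }|z-x_*|\le3r.
$$

Discard the points $x$ within distance $2h$ of some $z_j$. They have measure at most $4nh$. For the remaining $x$ and for $|z-x|\le h$,

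$$
\Big|\sum_j\frac1{z-z_j}\Big|\le\Big|\sum_j\frac1{x-z_j}\Big|+2h\sum_j\frac1{|x-z_j|^2}.
$$

The last term has integral at most $Cn$ over the remaining $x$. It therefore exceeds $t/2$ on a set of measure at most $Cn/t$.

In the first term, group the zeros by half-plane. Up to conjugation, each group gives the boundary value of the Cauchy transform of a positive measure on $\mathbb R$ of mass at most $n$, namely a sum of Poisson kernels and point masses. The Kolmogorov–Loomis inequality [23] states that such a transform exceeds $t/4$ in modulus on a set of measure at most $Cn/t$. Adding the exceptional sets proves the lemma. ∎
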